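# THE X-GREEDY ALGORITHM FOR UNCONDITIONAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for $1<p<\infty$, the X-Greedy Algorithm converges for every unconditional basis of the real space $\ell_p$, or of $L_p[0,1]$, if and only if $p\ge2$. For $1<p<2$ it diverges for a basis of $\ell_p$ equivalent to the natural basis of $(\sum_{n=1}^\infty\ell_2^n)_{\ell_p}$.

## 1. Introduction

A general account of greedy approximation is given in [T3]. In Hilbert space the Pure Greedy Algorithm converges for every dictionary, weakly by a theorem of Huber [H] and in norm by a theorem of Jones [J].

Its direct analogue in a Banach space is the X-Greedy Algorithm (XGA), which repeatedly subtracts a best one-term approximation. Livshits [L] showed that smoothness of the space does not ensure convergence. Weak convergence was obtained in [DKSTW] for a class of spaces containing $\ell_p$, $1<p<\infty$, and finite termination was obtained in [DOSZ] for initial segments of the Haar basis. The related Dual Greedy Algorithm converges in $L_p$ for all dictionaries [GK]. The same question for the XGA is raised in [DOSZ], where the case of the Haar basis is singled out.

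Causey, Dilworth, Gogyan and Kutzarova [CDGK] proved norm convergence of the XGA in $\ell_p$-sums of smooth finite-dimensional spaces, for dictionaries of finitely supported vectors that are stable, up to scalars, under the natural projections. They asked whether this remains true for more general norms. A basis is always stable under its own projections, so bases are the first test of their question. For a basis, the XGA is greedy coordinate descent with exact line search.

Here we determine for which $p$ the XGA converges for all unconditional bases of $\ell_p$ and $L_p[0,1]$. For $p\ge2$ it always converges, also with the weakness parameters of [CDGK]. For $1<p<2$ it can diverge. In that range the theorem of [CDGK] fails for the natural basis of $(\sum\ell_2^n)_{\ell_p}$ under an equivalent norm, which even makes the space isometric to $\ell_p$.

The convergence proof is short. It counts terms, as in Temlyakov's treatment of quasiorthogonal dictionaries [T2]. Most of the paper is devoted to the counterexample, which uses two older ideas. One is to move a vector along a sphere in many small steps, as in the divergence example for the Weak Greedy Algorithm in [LT]. The other is the logarithmic peak produced by the Hilbert matrix in Menshov's divergent orthogonal series (see [KS]).

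## 2. Definitions and main result

All spaces are real, $1<p<\infty$, and $q=p/(p-1)$. A *dictionary* for $X$ is a set $D$ with dense linear span. Let $\sigma_m(x)$ be the distance from $x$ to the set of linear combinations of at most $m$ elements of $D$. The XGA produces residuals
$$x_0=x,\qquad x_{n+1}=x_n-\lambda_{n+1}d_{n+1}\quad(\lambda_{n+1}\in\mathbb R,\ d_{n+1}\in D)$$
with $\|x_{n+1}\|=\sigma_1(x_n)$. It *converges* if $\|x_n\|\to0$.

The algorithm with *weakness parameters* $t_n>1$ from [CDGK] requires only that $\|x_{n+1}\|\le\min\{\|x_n\|,t_{n+1}\sigma_1(x_n)\}$ when $\sigma_1(x_n)>0$, and that $\|x_{n+1}\|\le\|x_n\|/2$ otherwise.

Put $J(s)=|s|^{p-1}\operatorname{sgn}s$. For $x,h\in L_p(\mu)$ define
$$[x,h]=\int J(x)h\,d\mu,\qquad \gamma(x,h)=\|x\|^p-\min_{t\in\mathbb R}\|x+th\|^p .$$
The derivative of $\|x+th\|^p$ at $t=0$ is $p[x,h]$. We call $\gamma(x,h)$ the *gain* of $h$ at $x$, so the XGA selects an element of largest gain. If $\|h\|=1$, then $\gamma(x,h)\le2p\|x\|\,|[x,h]|$. A normalized basis of a reflexive space is weakly null. Hence the largest gain is attained for every basis of a closed subspace of $L_p(\mu)$.

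**Theorem 1.** *Let $X=\ell_p$ or $X=L_p[0,1]$, where $1<p<\infty$. The XGA converges for every unconditional basis of $X$ and every $x\in X$ if and only if $p\ge2$.*

Sufficiency is contained in the next theorem. Necessity is proved in Section 3.

**Theorem 2.** *Let $D=(\varphi_k)$ be a normalized unconditional basis of a closed subspace $X$ of $L_p(\mu)$. Suppose that either*

(a) *$p\ge2$, or*

(b) *$p<2$ and, for some $c_0>0$, $\|\sum_{k\in A}\varphi_k\|\ge c_0|A|^{1/p}$ for all finite sets $A$.*

*Then the algorithm with weakness parameters converges for every $x\in X$, provided $\sum(t_n-1)<\infty$. Moreover, there is $r=r(p,D)>0$ such that the residuals of the XGA satisfy*
$$\|x_n\|\le\max\Big\{2\sigma_m(x),\ \Big(\frac m{m+n}\Big)^r\|x\|\Big\}\qquad(m,n\ge1).$$

**Proof.** Let $\|z\|=1$, and let $y=\sum_{k\in A}a_k\varphi_k$ satisfy $\|z-y\|\le1/2$. We claim that $\sigma_1(z)^p\le1-c/|A|$, where $0<c\le1/2$ depends only on $p$ and $D$. Note that $[z,y]\ge1/2$ and $\|y\|\le3/2$.

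In case (a), unconditionality and Khintchine's inequality show that $S=(\sum|a_k\varphi_k|^2)^{1/2}$ satisfies $\|S\|\le C$. We use the scalar inequality
$$|u-v|^p\le|u|^p-pJ(u)v+C(|u|^{p-2}v^2+|v|^p).$$
For $0<t\le1$ it gives
$$\sum_{k\in A}\big(1-\|z-ta_k\varphi_k\|^p\big)\ge \frac{pt}2-C\int\big(t^2|z|^{p-2}S^2+t^pS^p\big)\,d\mu\ge\frac{pt}2-C't^2 .$$
A small fixed $t$ proves the claim.

In case (b), the $i$th largest of the numbers $|a_k|$ is at most $Ci^{-1/p}$. Thus $\sum|a_k|\le C|A|^{1/q}$, and $|[z,\varphi_k]|\ge c'|A|^{-1/q}$ for some $k$. Since $\|z-t\varphi_k\|^p\le1-pt[z,\varphi_k]+C|t|^p$, optimizing in $t$ proves the claim.

Now suppose that $\|x_n\|>2\sigma_m(x)$. For $k<n$, the residual $x_k$ is within $\|x_k\|/2$ of a combination of at most $m+k$ basis vectors. Therefore
$$\|x_n\|^p\le\|x\|^p\prod_{k=0}^{n-1}t_{k+1}^p\Big(1-\frac c{m+k}\Big)\le\|x\|^p\Big(\frac m{m+n}\Big)^c\prod_{k\ge1}t_k^p .$$
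For the XGA the factors $t_k$ are absent. As $\sigma_m(x)\to0$, both assertions follow. $\square$

**Remark 1.** The normalized Haar basis satisfies the lower estimate in (b), by [T1]. So Theorem 2 applies to it for all $1<p<\infty$.

## 3. The counterexample

Let $(F_k)_{k=1}^\infty$ be nonzero finite-dimensional Euclidean spaces. The *natural basis* of $(\sum F_k)_{\ell_p}$ is the union of orthonormal bases of the $F_k$. It is 1-unconditional.

**Theorem 3.** *Let $1<p<2$ and $\sup_k\dim F_k=\infty$. There are a normalized basis of $\ell_p$, equivalent to the natural basis of $(\sum F_k)_{\ell_p}$, and a vector $x\in\ell_p$ for which the residuals of the XGA are uniquely determined and satisfy $\inf_n\|x_n\|>0$.*

An *$M$-cell* is a copy of $L_p(\{-1,1\}^M)$ with the uniform probability. Its coordinate functions are $r_1,\dots,r_M$. We use three classical facts.

* (Khintchine) The norms $\|\sum a_ir_i\|_p$ and $(\sum a_i^2)^{1/2}$ are equivalent, and the orthogonal projection onto the span of the $r_i$ is bounded in $L_p$. The constants do not depend on $M$.
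* (M. Riesz [R]) Convolution with $1/(s+\frac12)$ is bounded on $\ell_p(\mathbb Z)$.
* (Pełczyński [P]) Every infinite-dimensional complemented subspace of $\ell_p$ is isomorphic to $\ell_p$. In particular, so is every space $(\sum F_k)_{\ell_p}$ as above.

Here is the plan. We first construct a path which stays away from zero. Its steps are taken from an unconditional sequence and are almost tangent to spheres. We then force the XGA to follow this path.

If a residual vanishes on a cell carrying part of a vector $h$, then a step $th$ costs a multiple of $|t|^p$ on that cell. Since $p<2$, this can make the gain of $h$ very small. We use such cells, called *gates*, to switch off all but a few basis vectors. Further basis vectors open and close the gates and fix the order of the steps. They draw on cells called *reservoirs*, which are filled in the initial vector.

Until Step 6, $C$ and the constants in $O(\cdot)$ depend only on $p$.

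### Step 1. Two lemmas

For $1<p<2$ we have
$$|J(s)-J(t)|\le2|s-t|^{p-1},\qquad |J(s)-J(t)|\le2|s|^{p-2}|s-t|\quad(s\ne0).\tag{1}$$

**Lemma 1.** *Let $Z$ be a measurable set.*

(i) *If $h1_Z\neq0$, put $A=|[x,h1_{Z^c}]|/\|h1_Z\|$ and $B=\|x1_Z\|$. Then*
$$\gamma(x,h)\le(p-1)A^q+pAB+B^p.$$

(ii) *If $h\ne0$ and $[x+h,h]=0$, then $t=1$ is the unique minimizer of $\|x+th\|$, and*
$$\gamma(x,h)\ge\int_Z\big(|x|^p-|x+h|^p+pJ(x+h)h\big)\,d\mu .$$

**Proof.** (i) Put $v=(|t|\,\|h1_Z\|-B)_+$. Convexity on $Z^c$ and the triangle inequality on $Z$ give
$$\|x\|^p-\|x+th\|^p\le pA(v+B)+B^p-v^p.$$
By Young's inequality, $pAv-v^p\le(p-1)A^q$.

(ii) The first assertion follows from strict convexity. The integrand is nonnegative by convexity, and its integral over the whole space is $\gamma(x,h)$. $\square$

**Lemma 2.** *Let $f=c+\lambda\sum_{l\in A}r_l$ in a cell. Then $[f,r_i]=0$ for $i\notin A$. For $i\in A$,*
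$$|[f,r_i]|\le2|\lambda|^{p-1}|A|^{p/2-1},\qquad |[f,r_i]|\le2|c|^{p-2}|\lambda|\quad(c\neq0).$$

**Proof.** The first assertion follows from independence. Let $S=\sum_{l\in A}r_l$. For $i\in A$, symmetry gives $[f,r_i]=|A|^{-1}\mathbb E\big((J(c+\lambda S)-J(c))S\big)$. Now apply (1). $\square$

### Step 2. The path

Fix an integer $\alpha\ge3/(2-p)$, and put $M(\ell)=\lceil\exp(\ell^\alpha)\rceil$ for real $\ell\ge1$. For an integer $j\ge1$ write
$$K=K_j=M(j),\qquad N=N_j=K^2,\qquad R=\lfloor\sqrt K\rfloor .$$
Let $S_j$ be the sum of $K$ copies of a $K$-cell, indexed by $s\in\mathbb Z_K$, with norm $(K^{-1}\sum_s\|f_s\|_p^p)^{1/p}$. Put $Y_j=S_j\oplus_pS_j$ and $Y=(\sum Y_j)_{\ell_p}$.

Write $1\le\nu\le N$ as $\nu=(k-1)K+i$ with $1\le k,i\le K$. The labels $(j,\nu)$ with the same $j$ and $k$ form a *group*. Let
$$\kappa=\|r_1+\dots+r_K\|_p^{-1}\asymp K^{-1/2},$$
and let $\rho_{j,\nu}\in S_j$ equal $\kappa r_i$ in cell $k$ and zero elsewhere. Put
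$$V_j(\nu)=\sum_{\nu'\le\nu}\rho_{j,\nu'},\qquad W_j=V_j(N),\qquad w_j=(0,W_j)\in Y_j.$$
Then $\|W_j\|=1$.

Next define, on $\mathbb Z$ and hence on $\mathbb Z_K$,
$$\phi(s)=\sum_{|s|<l\le R}\frac1{l-\frac12},\qquad \chi(s)=\phi(s)-\phi(s+1)=\frac{1_{\{|s+1/2|<R\}}}{s+\frac12}.$$
We have $\phi(s)=\log_+\big(R/(|s|+1)\big)+O(1)$.

Convolution with $\chi$ has norm at most $C$ on $\ell_p(\mathbb Z_K)$. Indeed, $(1-|s|/R)_+$ is an average of characters, so multiplying Riesz's kernel by it gives uniformly bounded operators on $\ell_p(\mathbb Z)$. The product differs from $\chi$ by a kernel of bounded $\ell_1$-norm. Passing to $\mathbb Z_K$ costs at most a factor of 3.

For $0\le k\le K$, let $b_j(kK)\in Y_j$ equal the constant $\phi(s-k)$ in cell $s$ of both copies of $S_j$. Define $b_j(\nu)$ for the other $\nu$ by linear interpolation, and put $b_j=b_j(0)=b_j(N)$. This is a peak of height comparable to $\log K$ which travels once around $\mathbb Z_K$. Its norm is small:
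$$\|b_j(\nu)\|^p\le CR/K\le CK^{-1/2}.\tag{2}$$

Finally, let $\xi(u)=u\,(u^p+(1-u)^p)^{-1/p}$ and $\eta(u)=\xi(1-u)$. These functions are Lipschitz on $[0,1]$, and $\xi^p+\eta^p=1$. For $j\ge2$, $0\le\nu\le N_j$ and $u=\nu/N_j$, set
$$P_j(\nu)=(V_j(\nu),-V_j(\nu))+b_j(\nu)-b_j+\xi(u)w_{j+1}+(1-\eta(u))w_{j-1}+u(b_{j+1}-b_{j-1}).$$
Thus $P_j(0)=0$. Put $U_j=P_j(N_j)$, $h_{j,\nu}=P_j(\nu)-P_j(\nu-1)$, and
$$y_j^+(\nu)=U_{j-1}+P_j(\nu)\quad(j\ge3),\qquad y_j^-(\nu)=U_j+U_{j+1}-P_j(\nu)\quad(j\ge2).$$
The *path* runs through $y_3^+,y_2^-,y_4^+,y_3^-,\dots$ in this order, with $\nu$ increasing on each piece. Each piece starts where the previous one ends. The steps of $y_j^\pm$ are $\pm h_{j,\nu}$.

The components of these vectors are as follows, with $\xi=\xi(u)$ and $\eta=\eta(u)$.

| | $y_j^+(\nu)$ | $y_j^-(\nu)$ |
|---|---|---|
| $Y_{j-2}$ | $w_{j-2}-b_{j-2}$ | $0$ |
| $Y_{j-1}$ | $(W_{j-1},-\eta W_{j-1})-ub_{j-1}$ | $(0,\eta W_{j-1})-(1-u)b_{j-1}$ |
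| $Y_j$ | $(V_j(\nu),W_j-V_j(\nu))+b_j(\nu)$ | $(W_j-V_j(\nu),V_j(\nu))-b_j(\nu)$ |
| $Y_{j+1}$ | $(0,\xi W_{j+1})+ub_{j+1}$ | $(W_{j+1},-\xi W_{j+1})+(1-u)b_{j+1}$ |
| $Y_{j+2}$ | $0$ | $w_{j+2}+b_{j+2}$ |

**Lemma 3.** (i) *Every vector $y$ on the path satisfies $1\le\|y\|\le C$.*

(ii) *If $|\nu-\nu'|\le2K_j$, then $|[y_j^\pm(\nu),h_{j,\nu'}]|\le Cj^{-3}/N_j$.*

(iii) *For every $y$ on the path, $|[y,h_{j,\nu'}]|\le C(\log K_j)^2/N_j$.*

(iv) *If $\beta_k$ is the quadratic mean of scalars $\lambda_\nu$ over the $k$th group, then*
$$\Big\|\sum_\nu\lambda_\nu h_{j,\nu}\Big\|^p\le CK_j^{-1}\sum_k\beta_k^p.$$

**Proof.** Part (i) follows from the table and (2). For the lower bound, note that adding a constant to a symmetric random variable does not decrease its $L_p$-norm.

Let $\nu'$ lie in the $k$th group. The vector $h_{j,\nu'}$ has three parts:

* the *outer part*, which lies in $Y_{j-1}\oplus Y_{j+1}$ and has norm at most $C/N$;
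* the *Rademacher part* $(\rho_{j,\nu'},-\rho_{j,\nu'})$;
* the *peak part*, equal to the constant $K^{-1}\chi(s-k)$ in cell $s$ of both copies of $S_j$.

For (iv), apply Hölder's inequality to the outer parts, Khintchine's inequality to the Rademacher parts, and the convolution bound to the peak parts.

We prove (ii), beginning with the outer part. By (1), $\|J(y)-J(y')\|_q\le2\|y-y'\|^{p-1}$. Hence, by (2), deleting the terms containing $b_{j\pm1}$ from both vectors changes the pairing by $O(j^{-3}/N)$. According to the table, what remains is
$$\pm\big(\xi(u)^{p-1}\xi_*+\eta(u)^{p-1}\eta_*\big),$$
where $\xi_*,\eta_*=O(1/N)$ are the increments of $\xi,\eta$ at step $\nu'$. Since $\xi^p+\eta^p=1$, the mean value theorem gives $\bar\xi^{p-1}\xi_*+\bar\eta^{p-1}\eta_*=0$ for some $\bar\xi=\xi(u)+O(1/K)$ and $\bar\eta=\eta(u)+O(1/K)$. So the displayed expression is $O(K^{1-p}/N)$, which is small enough.

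For the other two parts it suffices to obtain the bound $C(\log K)^{p-2}/N$, because $(\log K)^{p-2}\le j^{-3}$. Let $c_s$ be the value of $b_j(\nu)$ in cell $s$. Then $c_k\ge\phi(3)\ge C^{-1}\log K$. By Lemma 2, the Rademacher part contributes at most $4K^{-1}\kappa^2c_k^{p-2}$, as required.

The peak part contributes $\pm N^{-1}\sum_s\chi(s-k)\Psi_s(c_s)$, where
$$\Psi_s(c)=\mathbb EJ\Big(c+\kappa\sum_{l\in A_s}r_l\Big)+\mathbb EJ\Big(c+\kappa\sum_{l\notin A_s}r_l\Big)$$
and $A_s$ indexes the terms of $V_j(\nu)$ in cell $s$. With at most one exception, $A_s$ is empty or full. In that case $\Psi_s$ equals
$$\Psi(c)=J(c)+\mathbb EJ(c+G),\qquad G=\kappa(r_1+\dots+r_K).$$
In the exceptional cell $c_s\ge\phi(1)$, and (1) gives $|\Psi_s(c_s)-\Psi(c_s)|\le C(\log K)^{p-2}$. We may therefore replace every $\Psi_s$ by $\Psi$.

Put $c_s^*=\frac12(\phi(s-k)+\phi(s-k+1))$. The reflection $s\mapsto2k-1-s$ preserves $c_s^*$ and changes the sign of $\chi(s-k)$. Hence
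$$\sum_s\chi(s-k)\Psi(c_s^*)=0.$$
Let $d\ge\frac12$ be the cyclic distance from $s$ to $k-\frac12$. Then $|\chi(s-k)|\le1/d$ and $|c_s-c_s^*|\le C/d$. Moreover,
$$|\Psi(c_s)-\Psi(c_s^*)|\le Cd^{1-p}(1+c_s^*)^{p-2}.$$
For $c_s^*\le1$ this follows from the first inequality in (1). Otherwise use the second inequality for the term $J(c)$ and on the event $|G|\le c_s^*/2$. Use the first on the complementary event, whose probability is at most $C(c_s^*)^{-2}$.

Since $c_s^*\ge\frac12\log R-C$ for $d\le\sqrt R$, summation gives
$$\Big|\sum_s\chi(s-k)\Psi(c_s)\Big|\le C(\log K)^{p-2}+CR^{(1-p)/2}.$$
This proves (ii).

For (iii), the outer part contributes at most $C/N$, by (i). By the table, every cell of $y$ in $Y_j$ has the form $c+\lambda\sum_{l\in A}r_l$ with $|c|\le C\log K$ and $|\lambda|\le\kappa$. Here $A$ is empty or full, or else $|c|\ge\phi(1)$. So Lemma 2 bounds the contribution of the Rademacher part by $C/N$. The peak part contributes at most $CN^{-1}(\log K)^{p-1}\sum|\chi|\le C(\log K)^2/N$. $\square$

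### Step 3. The intended residuals

We divide time into *rounds* $m=1,2,\dots$. Round $m$ has a *level* $\ell_m$ and consists of $M_m=M(\ell_m)$ *ticks*. In a *working* round we make one step of the path at each tick, and so use one group. In an *idle* round we do not move along the path.

For $j=3,4,\dots$, *stage* $j$ consists of the following four runs:

1. $K_j$ working rounds of level $j$, which traverse $y_j^+$;
2. $j^\alpha$ idle rounds, whose levels move in equal steps from $j$ to $j-1$;
3. $K_{j-1}$ working rounds of level $j-1$, which traverse $y_{j-1}^-$;
4. $j^\alpha$ idle rounds, whose levels move in equal steps from $j-1$ to $j+1$.

Each group is used in at most two rounds. These have the same level and are separated by at least one idle run. Put
$$\Delta_m=\ell_m^{-2}M_m^{-2},\qquad E_m=M_m\Delta_m.$$
In stage $j$ we have $|\ell_{m+1}^\alpha-\ell_m^\alpha|\le C/j$, and the $E_m$ add up to at most $2(j-1)^{-2}+2j^\alpha/K_{j-1}$. Therefore
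$$M_{m+1}/M_m\to1,\qquad\Delta_{m+1}/\Delta_m\to1,\qquad\sum_mE_m<\infty.\tag{3}$$

Number the ticks consecutively by $n=1,2,\dots$. If $n$ is the $i$th tick of round $m$, put $T_n=m-1+i/M_m$, and let $T_0=0$. Let $i_m(n)$ be the number of ticks of round $m$ among the first $n$ ticks. Let $y_n$ be the position on the path after $n$ ticks. At a working tick,
$$y_n-y_{n-1}=\varepsilon_nh_{a(n)}$$
for a label $a(n)$ and a sign $\varepsilon_n$, which is constant during the round.

Let $X_0$ be the $\ell_p$-sum of $Y$ and the following spaces:

* for each round $m$, two $M_m$-cells, its *reservoir* and its *gate*;
* for each group with first index $j\ge2$, a $K_j$-cell, its *gate*;
* one-dimensional spaces spanned by unit vectors $e_a$, one for each label, and $f_n$, $n\ge0$. We call these the *scalar coordinates*.

The space $X_0$ is isometric to $\ell_p$.

Since $p<2$, we can fix $\theta\in(0,\frac12)$ with
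$$(p-1)(1+\theta)^q<1-\theta.\tag{4}$$
Let $\delta>0$ be small, to be fixed in Step 5, and put
$$Q=\lceil1/\delta\rceil,\qquad L_m=(pE_m)^{1/p},\qquad H_m=\delta E_m^{1/p},\qquad g_m=H_m/\sqrt{M_m}.$$
Let $\psi_m$ equal $1$ on $(-\infty,m]$ and $0$ on $[m+Q,\infty)$. Let $\Lambda_m$ equal $1$ on $[m-1,m]$ and $0$ outside $(m-2,m+1)$. Extend both by linear interpolation. In an $M$-cell put $\tilde r_i=r_i$ for $0<i<M$, and $\tilde r_0=\tilde r_M=0$.

Define $z_n$ by its components:

* in $Y$, it is $y_n$;
* in the reservoir of round $m$, it is $L_m\psi_m(T_n)+g_m\sum_{i>i_m(n)}r_i$;
* in the gate of round $m$, it is $H_m\Lambda_m(T_n)+g_m\tilde r_{i_m(n)}$;
* in the gate of a group, it is the sum of $H_m\Lambda_m(T_n)\pm g_m\tilde r_{i_m(n)}$ over the rounds $m$ using that group, where $\pm$ is the sign of the round;
* in the scalar coordinates, it is $\tau_nf_n+\omega_ne_{a(n)}$.

The numbers $\tau_n\ge0$ and $\omega_n$ are chosen in Step 4, with $\tau_0=0$. Terms involving $a(n)$ are omitted whenever $n$ is not a working tick. By (3), $z_n\in X_0$.

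If $a$ is the $i$th label of a group used in round $m$, put $\pi_a=((1-\theta)\Delta_m)^{1/p}$ and
$$d_a=h_a+\pi_ae_a+g_m(\tilde r_i-\tilde r_{i-1}),$$
with the last term placed in the gate of the group. This does not depend on which of the two rounds is taken. Put
$$z_n'=z_n-\varepsilon_nd_{a(n)},\qquad c_n=z_n'-z_{n-1},\qquad\zeta_n=\omega_n-\varepsilon_n\pi_{a(n)}.$$
At an idle tick this means $z_n'=z_n$ and $\zeta_n=0$.

The vectors $d_a$ and $c_n$ will be called *atoms*. We intend the XGA to pass from $z_{n-1}$ to $z_n'$ using $c_n$, and then, at a working tick, to $z_n$ using $d_{a(n)}$.

If $n$ is the $i$th tick of round $m$, the nonzero components of $c_n$ are:

* $\tau_nf_n+\zeta_ne_{a(n)}-\tau_{n-1}f_{n-1}-\omega_{n-1}e_{a(n-1)}$ in the scalar coordinates;
* $-g_mr_i$ in the reservoir of round $m$;
* the constant $-L_k/(QM_m)$ in the reservoir of round $k$, for $m-Q\le k<m$;
* $g_m(\tilde r_i-\tilde r_{i-1})$ in the gate of round $m$;
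* the constants $\pm H_{m\pm1}/M_m$ in the gates of rounds $m\pm1$ and of the groups used in those rounds.

### Step 4. Making the steps exact

From now on, estimates are asserted for all sufficiently late rounds, the threshold depending on $\delta$. During round $m$, call an atom *near* if it is used in one of the rounds $m-1,m,m+1$. Write $[z,h]_0$ for the pairing with the scalar coordinates left out. It does not depend on the numbers $\tau_n,\omega_n$.

**Lemma 4.** *Let $n$ be a tick of round $m$, and let $z\in\{z_{n-1},z_n',z_n\}$.*

(i) *If $d_a$ is near, then $|[z,d_a]_0|\le C\delta\Delta_m$.*

(ii) *If $n'$ is a tick of any late round $m'$, then $|[z,c_{n'}]_0|\le C\Delta_{m'}$. If $c_{n'}$ is near, then*
$$[z,c_{n'}]_0=-(1+O(\delta))\Delta_m.$$

**Proof.** In any gate, $z$ is either a constant in $[0,H]$ or a function $H\pm gr_i$, with the parameters of that gate. By Lemma 2, its pairing with $g(\tilde r_{i'}-\tilde r_{i'-1})$ has modulus at most
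$$2H^{p-2}g^2=2\delta^p\Delta.$$

If $d_a$ is near, Lemma 3(ii) applies to its component in $Y$. This is also true when round $m$ is idle, since we are then at an endpoint of the relevant piece of the path. The resulting bound is $o(\Delta_m)$, which proves (i).

For (ii), the gate of round $m'$ contributes $O(\delta\Delta_{m'})$, as above. Each of the other gates, at most four in number, contributes at most $CH_{m'\pm1}^p/M_{m'}=O(\delta\Delta_{m'})$.

Let $T\in[m-1,m]$ be the time $T_{n-1}$ or $T_n$ belonging to $z$. If $z$ is not constant in the reservoir of round $k$, then its mean there is $L_k$. By Lemma 2, the reservoir of round $m'$ therefore contributes at most $2L_{m'}^{p-2}g_{m'}^2=O(\delta\Delta_{m'})$. By (1), the mean of $J(z)$ in the reservoir of round $k$ is $L_k^{p-1}(\psi_k(T)^{p-1}+O(\delta))$. Using (3), we obtain
$$[z,c_{n'}]_0=-\Delta_{m'}\Big(\frac pQ\sum_{k=m'-Q}^{m'-1}\psi_k(T)^{p-1}+O(\delta)\Big).$$
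This is always $O(\Delta_{m'})$. If $c_{n'}$ is near, then $|T-m'|\le2$. Comparing the monotone sum with an integral shows that the bracket is
$$p\int_0^1(1-v)^{p-1}dv+O(1/Q)+O(\delta)=1+O(\delta).\qquad\square$$

At a working tick, with $a=a(n)$, define $\omega_n$ by
$$J(\omega_n)\pi_a=-[z_n,d_a]_0.$$
Then, at every tick, define $\tau_n$ by
$$\tau_n^p+|\zeta_n|^p=-[z_n',c_n]_0.$$
For small $\delta$, Lemma 4 shows that this equation is solvable for all but finitely many $n$. For the exceptions put $\tau_n=0$. At all late ticks we now have
$$[z_n',c_n]=0,\qquad\tau_n^p+|\zeta_n|^p=(1+O(\delta))\Delta_m.\tag{5}$$
At late working ticks we also have
$$[z_n,d_{a(n)}]=0,\qquad|\omega_n|\le C\delta\Delta_m^{1/p},\qquad|\zeta_n|^p=(1-\theta+O(\delta))\Delta_m,\qquad\tau_n^p=(\theta+O(\delta))\Delta_m.\tag{6}$$
By Lemma 1(ii), each intended step is an exact minimization along its atom.

### Step 5. The intended atom has the largest gain

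Let $n$ be a tick of a late round $m$ in stage $j$. Put $\Delta=\Delta_m$, and let $z$ be $z_{n-1}$ or $z_n'$.

*Atoms that are not near.* Let $h$ be such an atom, used at level $\ell$.

Suppose first that $\ell\le j-5$. The component of $z$ in $Y$ lies in $Y_{j-2}\oplus\dots\oplus Y_{j+1}$. Also, $z$ vanishes in all gates, reservoirs and scalar coordinates met by $h$, because their last use is over. So $h$ and $z$ are disjointly supported, and $\gamma(z,h)=0$.

Now let $\ell>j-5$, and write $M=M(\ell)$. Lemma 3(iii), Lemma 4(ii), (5) and (6) give
$$|[z,h]|\le C(\log M)^2M^{-2}.$$
For the scalar coordinates we have used that both uses of a label have the same level. The vector $z$ vanishes in the gate of the round or group of $h$. There $h$ has norm at least $\delta\ell^{-2/p}M^{-1/p-1/2}$. Lemma 1(i), applied to this gate, yields
$$\gamma(z,h)\le M^{q(1/p-3/2)+o(1)}=M^{-1-q/2+o(1)}.$$
Here $q>2$ and $M\ge M(j-5)=M_m^{1-o(1)}$, while $\Delta=M_m^{-2+o(1)}$. Thus $\gamma(z,h)=o(\Delta)$, uniformly over the atoms that are not near.

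*Near atoms $d_a$, other than the intended one.* The coefficient of $e_a$ in $z$ is $0$ or $\omega_{n-1}$. Apply Lemma 1(i) to this coordinate. By Lemma 4(i) and (6), $\gamma(z,d_a)\le C\delta\Delta$.

*Near atoms $c_{n'}$ on whose scalar coordinates $z$ vanishes.* Apply Lemma 1(i) to the coordinates $f_{n'}$ and $e_{a(n')}$. By Lemma 4(ii) and (5),
$$\gamma(z,c_{n'})\le(p-1+C\delta)\Delta.\tag{7}$$

Labels do not repeat within five consecutive rounds. So the only atoms still to be considered are $c_{n-1},c_n$ at $z_{n-1}$, and $c_n,c_{n+1},d_{a(n)}$ at $z_n'$.

*The choice at $z_{n-1}$.* Lemma 1(ii), applied to the coordinates $f_{n-1},f_n,e_{a(n)}$, gives
$$\gamma(z_{n-1},c_n)\ge\tau_{n-1}^p+(p-1)(\tau_n^p+|\zeta_n|^p)\ge(p-1+\theta-C\delta)\Delta.\tag{8}$$
If tick $n-1$ is idle, then $c_{n-1}$ has zero gain, by (5). Otherwise apply Lemma 1(i) to $c_{n-1}$ and the coordinate $e_{a(n-1)}$. The pairing off this coordinate is
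$$\tau_{n-1}^p+[z_{n-1},c_{n-1}]_0=-(1-\theta+O(\delta))\Delta.$$
By (6), $A^q=(1-\theta+O(\delta))\Delta$ and $B\le C\delta\Delta^{1/p}$. So $c_{n-1}$ also satisfies (7).

*The choice at $z_n'$, for a working tick.* Let $a=a(n)$. Lemma 1(ii), applied to the step $\varepsilon_nd_a$ and the coordinate $e_a$, gives
$$\gamma(z_n',d_a)\ge|\zeta_n|^p-|\omega_n|^p-p|J(\omega_n)|\pi_a\ge(1-\theta-C\delta)\Delta.\tag{9}$$
The atom $c_n$ has zero gain, by (5). For $c_{n+1}$ we have
$$|[z_n',c_{n+1}]|\le(1+C\delta)\Delta+\tau_n^p+|\zeta_n|^{p-1}|\omega_n|\le(1+\theta+C\delta)\Delta.$$
Since $z_n'$ vanishes at $f_{n+1}$ and $e_{a(n+1)}$, Lemma 1(i) and (5) give
$$\gamma(z_n',c_{n+1})\le\big((p-1)(1+\theta)^q+C\delta\big)\Delta.\tag{10}$$

By (4), we can fix $\delta$ so small that the bound in (8) exceeds that in (7), the bound in (9) exceeds those in (7) and (10), and both lower bounds exceed $C\delta\Delta$. At every late step, the intended atom then has strictly larger gain than any other atom.

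Choose $n_0$ large, and let $(x_k)_{k\ge0}$ be the sequence
$$z_{n_0},\ z_{n_0+1}',\ z_{n_0+1},\ z_{n_0+2}',\ \dots$$
with the repetitions at idle ticks removed. By Lemma 3(i), $\|x_k\|\ge1$ for all $k$. Each coordinate of $x_k$ vanishes for all large $k$.

### Step 6. Extending the atoms to an unconditional basis

Constants may now depend on all the choices made above. Let $\Pi$ be the operator on $X_0$ which acts as the orthogonal projection onto the span of the $r_i$ in every reservoir and in every cell of the first copy of $S_j$, $j\ge2$. Let it be zero elsewhere. It is a bounded projection, and
$$\Pi d_a=(\rho_a,0),\qquad \Pi c_n=-g_mr_i\ \text{ in the reservoir of round }m,$$
where $n$ is the $i$th tick of round $m$. These vectors form a basis of $\Pi X_0$. After normalization it is equivalent to the natural basis of an $\ell_p$-sum of Euclidean spaces, with one summand for each group and one for each round.

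We claim that $\|v\|\le C\|\Pi v\|$ for every finite linear combination $v$ of atoms. Let $\beta_{j,k}$ be the quadratic mean of the coefficients of the $d_a$ in the group $(j,k)$. Let $\beta_m$ be the quadratic mean of the coefficients of the $c_n$ in round $m$. By Khintchine's inequality,
$$\|\Pi v\|^p\asymp\sum_{j,k}K_j^{-1}\beta_{j,k}^p+\sum_mE_m\beta_m^p.\tag{11}$$

The component of $v$ in $Y$ is controlled by (11) and Lemma 3(iv), since each $Y_j$ meets the vectors $h_{j',\nu}$ for at most three values of $j'$. Outside $Y$, the atoms of group $(j,k)$ contribute a vector of norm at most $CK_j^{-1/p}\beta_{j,k}$. The $c_n$ of round $m$ contribute a vector of norm at most $CE_m^{1/p}\beta_m$. Both bounds follow from the formulas in Step 3. For the scalar coordinates use (5), (6) and
$$\sum_{i=1}^M|\lambda_i|^p\le M\Big(M^{-1}\sum_{i=1}^M\lambda_i^2\Big)^{p/2}.$$
For the cells use $\|\cdot\|_p\le\|\cdot\|_2$. Every coordinate outside $Y$ is met by boundedly many of these contributions. This proves the claim.

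It follows that $\Pi$ maps the closed span of the atoms isomorphically onto $\Pi X_0$. Hence $X_0$ is the direct sum of that span and $\ker\Pi$. It remains to supply basis vectors which the algorithm never selects.

By Pełczyński's theorem, $\ker\Pi$ has a basis $(u_l)$ equivalent to the unit vector basis of $\ell_p$. Finitely supported vectors are dense in $\ker\Pi$, because $\Pi$ acts cell by cell. After a small perturbation, we may assume that every $u_l$ is finitely supported. For each $l$, there are then only finitely many $k$ with $[x_k,u_l]\ne0$. We can therefore choose positive integers $n_l$ such that
$$(p-1)\big(2n_l^{-1/2}|[x_k,u_l]|\big)^q<\|x_k\|^p-\|x_{k+1}\|^p\qquad\text{for all }k.\tag{12}$$

Let $X_1$ be a new copy of $\ell_p$. Let $\Theta$ be an isomorphism of $(\sum\ell_2^{n_l})_{\ell_p}$ onto $X_1$, scaled so that $\|\Theta v\|\ge\|v\|$. The map
$$(s_l,v_l)_l\mapsto\sum_ls_lu_l+\Theta((v_l)_l)$$
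is an isomorphism of $(\sum(\mathbb R\oplus_2\ell_2^{n_l}))_{\ell_p}$ onto $\ker\Pi\oplus_pX_1$.

In the $l$th summand choose an orthonormal basis whose vectors all have first coordinate $(n_l+1)^{-1/2}$. The image of each such vector has a component of norm at least $1/2$ in $X_1$, where all the $x_k$ vanish. By Lemma 1(i) and (12), its gain at $x_k$ is smaller than that of the intended atom.

After normalization, these images and the atoms form a basis of $X_0\oplus_pX_1$. It is equivalent to the natural basis of $(\sum\ell_2^{m_i})_{\ell_p}$ for some integers $m_i$.

Finally, choose distinct $k_i$ with $\dim F_{k_i}>m_i$, and remove $m_i$ basis vectors from each $F_{k_i}$. The remaining vectors of the natural basis of $(\sum F_k)_{\ell_p}$ span a space isomorphic to $\ell_p$. Map this space onto one more copy $X_2$ of $\ell_p$. The resulting vectors have zero gain at every $x_k$.

The space $X_0\oplus_pX_1\oplus_pX_2$ is isometric to $\ell_p$. Normalizing and enumerating all the chosen vectors, we obtain a basis equivalent to the natural basis of $(\sum F_k)_{\ell_p}$. For this basis, $(x_k)$ is the only sequence of residuals of the XGA starting at $x_0$. This proves Theorem 3. $\square$

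**Proof of Theorem 1.** Only $L_p[0,1]$ with $p<2$ remains. Identify $\ell_p$ with the functions that are constant on each interval $I_k=[2^{-k},2^{-k+1})$, $k\ge1$. To the basis of Theorem 3, adjoin all mean-zero Haar functions supported in one of the $I_k$. The result is an unconditional basis of $L_p[0,1]$. Each added function $h$ satisfies $[x_n,h]=0$ for every residual $x_n$, so it is never selected. $\square$

**Remark 2.** In the example each basis vector is selected at most twice, and the residuals tend weakly to zero, in agreement with [DKSTW]. The Dual Greedy Algorithm converges for the same basis, by [GK]. Conditional bases for $p>2$ are not treated here.

The first corollary shows that the theorem of [CDGK] does not extend to all uniformly convex and uniformly smooth equivalent norms. It makes no assertion about Orlicz sums.

**Corollary 1.** *Let $1<p<2$, and let $D$ be the natural basis of $X=(\sum_{n=1}^\infty\ell_2^n)_{\ell_p}$. There is an equivalent norm, making $X$ isometric to $\ell_p$, for which the XGA with dictionary $D$ diverges for some $x$. For every choice of weakness parameters, the corresponding algorithm also has a divergent realization.*

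**Proof.** Transfer the norm of $\ell_p$ to $X$ by the isomorphism given by Theorem 3. Residuals of the XGA are admissible for any weakness parameters. $\square$

**Corollary 2.** *Let $1<p<2$, and let the $F_k$ be nonzero finite-dimensional Euclidean spaces. The XGA converges for all $x\in\ell_p$ and all bases of $\ell_p$ equivalent to the natural basis of $(\sum F_k)_{\ell_p}$ if and only if $\sup_k\dim F_k<\infty$.*

**Proof.** If the dimensions are bounded, such a basis is equivalent to the unit vector basis of $\ell_p$, and Theorem 2(b) applies. Otherwise apply Theorem 3. $\square$
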